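# Latent-State Treatment Effects When Recent Behavior Also Matters

Claude

*Autonomous unpublished manuscript*

## Abstract

A user's response to a treatment may depend on a latent mood and also on what the user has recently done. Posterior unmixing recovers mood-specific effects from a hidden Markov model (HMM) by excluding the second channel, or by confining it to a prespecified summary. We let every past day modify the effect in an unknown way, and require only that behavior older than $L$ days has influence $O(\rho^L)$. For almost every finite HMM, the state effects are identified if and only if $\rho<\rho_*$. The threshold is set by the widest gap between consecutive singular values of the HMM's forward matrices. With three or more states, it can differ from the rate at which the filter forgets. Below the threshold, a weighting estimator converges at a polynomial rate. For two states, and for any number of ordered states, we determine the minimax rate $n^{-\zeta}$ up to constants. The exponent solves a triangular system of large-deviation equations. For weakly informative emissions, it approaches an explicit product over the eigenvalue gaps of the transition matrix.

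## 1 Introduction

The behavior that reveals a latent state often has consequences of its own. A week of heavy viewing suggests that a user is in an engaged mood. It also builds a habit and uses up the user's watch list, and either may change the effect of a new recommendation model. Similarly, missed doses can both signal a patient's condition and alter the response to a drug.

Lan, Kallus and Chou (2026), henceforth LKC, estimate treatment effects within the states of an HMM fitted to pre-treatment histories. Their key assumption is that the history does not modify the effect once the state is given. They offer two relaxations. One conditions on a low-dimensional summary and uses the posterior variation that remains. The other is a sensitivity bound that does not shrink with the sample size. Neither gives point identification when the whole history matters.

We ask how long the direct influence of behavior can last before it becomes indistinguishable from the influence of mood. An old observation still carries some information about today's state. If its direct influence fades fast enough, it should act as an approximately excluded variable. Both channels fade geometrically, however, and the first fades at a rate that depends on everything observed since.

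The paper makes three contributions:

- **Identification:** We find the exact memory threshold and settle the boundary case. Below it, all state effects are identified. At or above it, none is. We also show that conditioning on a growing window of recent days can have diverging bias even where the effects are identified.
- **Optimal Estimation:** We give an estimator that uses $O(\log n)$ days per unit and an externally fitted HMM. It attains a polynomial rate whenever the effects are identified. For ordered states we prove matching upper and lower bounds.
- **Explicit Formulas:** We compute the threshold for the symmetric two-state model. For any number of ordered states, we compute the weak-emission limits of the threshold and the exponent.

## 2 Related Works

**Treatment Effects for Latent Subgroups.** Stepwise corrections (Bolck et al., 2004) and proxy methods (Kuroki and Pearl, 2014; Mazaheri et al., 2025) require some measurement of the class to be excluded from the outcome model. Without such a restriction, class-specific means are in general only bounded (Cross and Manski, 2002; Kallus et al., 2022). Kurbucz (2026a,b) shows that, with unrestricted controls, identification fails in the directions where the class probabilities are functions of those controls. Our controls are the entire history, so this describes every direction. We recover identification from a decay condition alone.

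**Identification from Differences in Smoothness.** A regressor's coefficient can be recovered when a confounder is smoother than the regressor. This principle appears in spatial statistics (Paciorek, 2010), and Datta and Stein (2025) give sharp conditions for constant slopes between Gaussian fields. It also underlies the roughness lemma of Hairer and Pillai (2013). Our two-state threshold is an instance of it. With more states and history-dependent coefficients, we show that roughness of the regressor does not suffice.

**Products of Matrices.** Atar and Zeitouni (1997) relate filter forgetting to the gap between the top two Lyapunov exponents. Uniform singular-value gaps produce invariant limit subspaces (Bochi and Gourmelon, 2009; Bochi et al., 2019), and Tsouvalas (2023) computes their Hölder exponents for Anosov representations. Our non-identification argument uses that construction. We also borrow connecting words (Abels et al., 1995; Feng, 2009) and almost multiplicative Gibbs measures (Barreira, 2006), and we prove the versions we need. The new step is a descent through all the singular-value gaps, with a construction that matches it at every stage (Lemmas B.1 and C.3).

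**Minimax Linear Estimation.** Our estimator follows Donoho (1994), who ties the risk for a linear functional over a convex class to a modulus of continuity. Our task is to compute that modulus.

## 3 Identification of Latent-State Treatment Effects

Consider a stationary HMM with $K\ge2$ states and a finite alphabet. Its transition matrix $P$ and emission probabilities $B_{so}$ are positive, and its stationary law is $\pi$. Write $\eta_0=(P,B)$. As in LKC, the HMM and its labels are supplied by a separate analysis of histories.

Let $Z$ be the state at assignment and $H=(O_0,O_{-1},\ldots)$ the history, listed from the most recent day backward. Let $q(H)$ be the vector of posteriors $\mathbb P(Z=s\mid H)$. Treatment $A\sim\mathrm{Bernoulli}(e)$, with known $e\in(0,1)$, is independent of $(H,Z,Y(0),Y(1))$, and $Y=Y(A)$.

Put $\tau_s(h)=\mathbb E[Y(1)-Y(0)\mid Z=s,H=h]$. The experiment identifies
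$$\delta(H)=\mathbb E[Y(1)-Y(0)\mid H]=q(H)^\top\tau(H).$$
The targets are the state average treatment effects
$$\tau_{0s}=\mathbb E[Y(1)-Y(0)\mid Z=s]=\ell_s(\tau),\qquad \ell_s(b):=\mathbb E[q_s(H)b_s(H)]/\pi_s .$$

For $\rho\in(0,1)$, let $\mathcal B_\rho$ be the set of $\mathbb R^K$-valued functions with $\|b\|_\infty\le1$ such that, for every $L\ge0$,
$$\|b(h)-b(h')\|\le\rho^L\quad\text{whenever $h$ and $h'$ agree on the $L$ most recent days.}$$

**Assumption 3.1 (Fading memory).** $\tau\in\Gamma\mathcal B_\rho$ for some $\Gamma>0$.

This allows nonlinearity, interactions between days, and different direct effects in different states. For example, each $\tau_s$ may be an unknown Lipschitz function of activity averages that discount the past at rate $\rho$. LKC's sufficiency assumption is the case of constant $\tau$.

For a word $w=o_1\cdots o_L$ of length $|w|=L$, define the forward matrices
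$$M_o=\operatorname{diag}(B_{1o},\ldots,B_{Ko})P^\top,\qquad M_w=M_{o_1}\cdots M_{o_L}.$$

**Assumption 3.2 (Generic HMM).** (i) Some $M_w$ has no zero minor of any order. (ii) For distinct sets of states $S,S'$ of equal size, the ratio $\prod_{s\in S}B_{so}/\prod_{s\in S'}B_{so}$ is not constant in $o$.

With at least two symbols, this holds outside a Lebesgue-null set of parameters. Part (i) holds if $P$ has no zero minor, and it implies that $P$ is invertible. For $K\le3$, part (ii) says that the emission laws are distinct.

Let $\sigma_1(w)\ge\cdots\ge\sigma_K(w)$ be the singular values of $M_w$. For $1\le k<K$, define
$$g_k(w)=\frac{\sigma_{k+1}(w)}{\sigma_k(w)},\qquad \rho_k=\lim_{L\to\infty}\max_{|w|=L}g_k(w)^{1/L},\qquad \rho_*=\min_k\rho_k .$$

**Theorem 3.3 (Identification threshold).** *Under Assumption 3.2, these limits exist and $0<\rho_*\le\rho_1<1$.*

*(a) If $\rho<\rho_*$, there is $\nu\in(0,1]$ such that*
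$$\|b\|_\infty\le2\,\|q^\top b\|_{L_2}^{\nu}\qquad\text{for all }b\in\mathcal B_\rho .$$
*Under Assumption 3.1, the function $\tau$ and all state effects are therefore identified.*

*(b) If $\rho\ge\rho_*$, then for every state $s$ there is $b\in\mathcal B_\rho$ with $q^\top b\equiv0$ and $\ell_s(b)>0$. Assumption 3.1 then identifies no state effect.*

Appendix B gives the proof.

The number $\rho_1$ is the filter's worst-case forgetting rate, so one might expect it to be the threshold. However, a perturbation of $\tau$ can stay orthogonal to $q$ without tracking $q$ itself. It need only track a subspace that contains $q$. The leading $k$-dimensional singular subspace of $M_w$ settles at rate $\rho_k$, and the perturbation can use whichever subspace settles fastest.

Identification can be certified from the HMM alone. Gelfand's formula, applied to exterior powers of $M_w$, gives
$$\rho_k\ge|\lambda_{k+1}(M_w)/\lambda_k(M_w)|^{1/|w|}$$
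for every nonempty word, with eigenvalues ordered by decreasing modulus.

**Finite Histories.** Suppose only $T$ days are logged and $\rho<\rho_*$. If two admissible effect functions give the same conditional effect on those days, their difference $b$ has $|q^\top b|=O(\rho_1^T)$. By part (a), the identified set has width $O(\rho_1^{\nu T})$.

### 3.1 Bias of Conditional Unmixing

LKC's conditional method inverts $Q_0(X)=\mathbb E[qq^\top\mid X]$ for a summary $X$. It cannot use $X=H$, since that matrix has rank one. The natural alternative takes $X$ to be the $L$ most recent days and lets $L$ grow. Its population target is
$$\tau_s^{(L)}=\pi_s^{-1}\,\mathbb E\Big[q_s(H)\,\big\{Q_0(X)^{-1}\mathbb E[q\delta\mid X]\big\}_s\Big].$$

**Proposition 3.4.** *Under Assumption 3.2, for all large $L$,*
$$\max_s\sup_{\tau\in\mathcal B_\rho}|\tau_s^{(L)}-\tau_{0s}|\ \asymp\ \rho^L\,\mathbb E\frac{\sigma_1(X)}{\sigma_K(X)}\ \gtrsim\ \Big(\frac{\rho}{\rho_1\cdots\rho_{K-1}}\Big)^L .$$

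Thus, for $\rho_1\cdots\rho_{K-1}<\rho<\rho_*$, the effects are identified but the worst-case bias grows exponentially with the window. This interval is nonempty whenever $K\ge3$ and the states are ordered in the sense of Section 4.2. The proof is in Appendix E.

## 4 Estimation

We observe $n$ independent copies of $(H,A,Y)$. Fix $\eta_0$, $\rho$ and $\Gamma$. Let $\mathcal P$ be the set of laws as in Section 3 that satisfy Assumption 3.1 and $\mathbb E[Y(a)^2\mid H]\le1$ for $a=0,1$.

### 4.1 The Weighting Estimator

Fit $\widehat\eta$ on an independent sample of histories and choose a window $L$. Let $\widehat q$, $\widehat{\mathbb E}$ and $\widehat\ell_s$ be the posterior, expectation and target functional computed from $L$ days under $\widehat\eta$. Let $\mathcal B_\rho^L$ contain the members of $\mathcal B_\rho$ that depend on those days only.

Choose $\widehat W$ to minimize
$$\max_{b\in\mathcal B_\rho^L}\Big\{\widehat\ell_s(b)-\widehat{\mathbb E}[W\widehat q^{\,\top}b]\Big\}+n^{-1/2}\big(\widehat{\mathbb E}W^2\big)^{1/2}\tag{1}$$
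over real functions $W$ of the $L$ most recent days, and set
$$\widehat\tau_s=\frac1n\sum_{i=1}^n\widehat W(H_i)\frac{(A_i-e)Y_i}{e(1-e)} .$$
The weights use neither outcomes nor $\Gamma$. One set of weights therefore serves every outcome measured in an experiment.

### 4.2 The Minimax Rate

Call the states *ordered* if $P$ is strictly sign-regular: for each $k$, its $k\times k$ minors are nonzero and share a sign. Every positive invertible two-state chain qualifies. So does every finite irreducible continuous-time birth–death chain observed at regular times (Karlin and McGregor, 1959).

For ordered states, put $\alpha=\log(1/\rho)$. With $H|L$ denoting the $L$ most recent days, define
$$\Phi(x_1,\ldots,x_{K-1})=\lim_{L\to\infty}\frac1L\log\mathbb E\prod_{k<K}g_k(H|L)^{x_k}.$$
Solve the following equations in turn for $\kappa_1,\ldots,\kappa_{K-1}>0$ and $\theta\in(0,1)$:
$$\begin{aligned}\Phi(\kappa_1,\ldots,\kappa_k,0,\ldots,0)&=(2-\kappa_k)\,\alpha,\qquad k=1,\ldots,K-1,\\ \Phi(-\theta\kappa_1,\ldots,-\theta\kappa_{K-1})&=(1-\theta)\,\alpha .\end{aligned}\tag{2}$$
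Set $\zeta=\theta/(1+\theta)$.

**Theorem 4.1 (Rates with an external HMM).** *Suppose Assumption 3.2 holds and $\rho<\rho_*$. Let $L=O(\log n)$ satisfy $\rho_1^L\le n^{-1/2}$. Suppose that $\|\widehat\eta-\eta_0\|=O_p\{(n\log n)^{-1/2}\}$ after label alignment. Fix any state $s$.*

*(a) Uniformly over $\mathcal P$, $\widehat\tau_s-\tau_{0s}=O_p(n^{-\nu/2})$.*

*(b) If the states are ordered, (2) has a unique solution in the stated ranges, and uniformly over $\mathcal P$,*
$$\widehat\tau_s-\tau_{0s}=O_p(n^{-\zeta}).$$

*(c) If the states are ordered, there is $c>0$ such that, for all large $n$,*
$$\inf_{\widetilde\tau}\sup_{\mathbb P\in\mathcal P}\mathbb P\big(|\widetilde\tau-\tau_{0s}|\ge cn^{-\zeta}\big)\ge\tfrac14 .$$
*The infimum includes estimators that know $\eta_0$ and observe infinite histories.*

Appendix C computes the modulus of continuity, and Appendix D deduces the theorem. The condition on $\widehat\eta$ is the parametric rate for a training panel with order $n\log n$ user-days.

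Since $\zeta<1/2$, any $\rho>0$ rules out the root-$n$ rate available under sufficiency.

The equations describe the least favorable perturbation. It begins orthogonal to the leading $(K-1)$-dimensional singular subspace. On some stretches of history, that subspace turns faster than the memory bound lets the perturbation follow. The perturbation then falls back to the leading $(K-2)$-dimensional subspace, and so on. It becomes visible in $\delta$ only after $K-1$ such events. The first $K-1$ equations account for these events, and the last determines where the perturbation should be largest.

## 5 Examples

Both examples are analytic and are proved in Appendix F.

### 5.1 Two States: An Exact Threshold

**Proposition 5.1.** *Suppose each of two states switches with probability $r\in(0,1/2)$, and a binary action matches the state with probability $a\in(1/2,1)$. Then*
$$\rho_*=\frac{D-r}{D+r},\qquad D=\sqrt{r^2+4a(1-a)(1-2r)} .$$

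For $r=0.05$ and $a=0.75$, we get $\rho_*\approx0.885$, a half-life of about 5.7 days. The threshold is attained by users who alternate between the two actions. Their recent days are ambiguous, so older days remain informative.

The threshold decreases to zero as $a\to1$. More accurate actions make the filter forget faster, and so make point identification more demanding.

### 5.2 Ordered States: A Product Formula

**Proposition 5.2.** *Fix a strictly sign-regular $P$ with eigenvalues $\lambda_1,\ldots,\lambda_K$ in decreasing modulus. Let the emissions satisfy Assumption 3.2(ii), and let $\max_{s,s',o}B_{so}/B_{s'o}\to1$. Then $\rho_k\to|\lambda_{k+1}/\lambda_k|$. For fixed $\rho$ below all these limits,*
$$\zeta\ \longrightarrow\ \frac12\prod_{k=1}^{K-1}\Big(1-\frac{\log|\lambda_{k+1}/\lambda_k|}{\log\rho}\Big).$$

Take three engagement levels, with jumps between adjacent levels at rate $0.1$ per day. The eigenvalues are $1$, $\exp(-0.1)$ and $\exp(-0.3)$. In the weak-emission limit:

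| Quantity | Value |
|---|---|
| Filter forgetting rate $\rho_1$ | 0.905 |
| Identification threshold $\rho_*$ | 0.819 |
| Conditional unmixing diverges above $\rho_1\rho_2$ | 0.741 |
| Minimax exponent at $\rho=1/2$ | 0.304 |

## 6 Discussion and Limitations

State effects can be recovered without excluding any observation from the effect model. What is needed is that direct influence fades faster than a rate determined by the HMM. For ordered states, the cost in precision is the exponent defined by (2).

**Limitations and Assumptions.** We assume a correctly specified, time-homogeneous HMM with a finite alphabet. This excludes the user offsets and weekday terms in LKC's application. Fading memory is a substantive assumption. It can fail for all $\rho<\rho_*$ when past latent states modify the effect, since $\tau$ may then inherit the filter's memory. Our constants depend on the HMM and on $\rho$, and are not uniform near the threshold or in the weak-emission limit.

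**Computational Considerations.** Problem (1) is convex and has one weight for each word of length $L$. Its size is polynomial in $n$, but the degree is large when the filter forgets slowly.

**Future Work.** For unordered states we obtain the exact threshold and a polynomial rate, but not the optimal exponent. Adaptation to unknown $\rho$ also remains open.

**AI use statement.** This paper was written by an AI model. Its proofs have not been independently verified.

## Appendix A. Geometry of the forward matrices

Vector norms are Euclidean, and matrix norms are operator norms. Implicit constants may depend on $\eta_0,\rho,\Gamma,e$, but not on words, effect functions or $n$. Let $[w]$ be the set of histories beginning with $w$, and put $p_w=\mathbb P(H\in[w])=\mathbf 1^\top M_w\pi$. The empty word is allowed. Fix a reference history $h_*$.

We use two standard facts about a compact family of square matrices with positive entries (Seneta, 2006, Chapter 3):

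- All entries of any nonempty product are comparable, uniformly over products. Hence $\|NN'\|\asymp\|N\|\|N'\|$ for products $N,N'$.
- Each factor contracts Hilbert's projective metric by a common $\gamma<1$. Hence a product of length $L$ has $\sigma_2/\sigma_1\lesssim\gamma^L$.

In particular, $q$ has a continuous version with coordinates bounded below, and $\mathbf 1^\top M_wq(h)\asymp\|M_w\|\asymp p_w$. Bayes' rule and stationarity give
$$q(wh)=\frac{M_wq(h)}{\mathbf 1^\top M_wq(h)},\qquad \mathbb E[f(H)1_{[w]}]=\mathbb E[f(wH)\,\mathbf 1^\top M_wq(H)].\tag{3}$$
Each $M_o$ is invertible, so adding a letter at either end of $w$ changes every $\sigma_k(w)$ by a bounded factor.

Write $\wedge^kM$ for the matrix of $k\times k$ minors, with $\wedge^0M=1$. It is multiplicative in $M$ and has norm $\sigma_1\cdots\sigma_k$. Therefore
$$g_k(w)=\|\wedge^{k+1}M_w\|\,\|\wedge^{k-1}M_w\|\big/\|\wedge^kM_w\|^2.\tag{4}$$

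### A.1 Connecting words

**Lemma A.1.** *There are a finite set of words $\mathcal C$ and $c>0$ with the following property. Given at most three triples $(k,X,Y)$ of conformable dimensions, some $z\in\mathcal C$ satisfies $\|X(\wedge^kM_z)Y\|\ge c\|X\|\|Y\|$ for all of them.*

*Proof.* Taking top singular vectors of $X$ and $Y$ reduces the claim to lower bounds on $|x^\top(\wedge^kM_z)y|$ for unit vectors $x,y$. By compactness, it suffices to show that a product $f(M)$ of at most three forms $x^\top(\wedge^kM)y$ is nonzero at some $M_z$.

Suppose not. Consider the finite-dimensional space of polynomials of degree at most $\deg f$ that vanish at every $M_z$. The substitution $M\mapsto MM_o$ maps this space injectively into itself, and hence onto itself. So the space is also preserved by $M\mapsto MM_o^{-1}$. Evaluating at the identity shows that $f$ vanishes on the group generated by the $M_o$.

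This group contains $M_oM_{o'}^{-1}=\operatorname{diag}(B_{so}/B_{so'})$. It therefore contains $\Delta=\operatorname{diag}(\prod_oB_{so}^{n_o})$ for all integers $n_o$ summing to zero. By Assumption 3.2(ii), a choice of $(n_o)$ outside finitely many proper subspaces makes the products $\Delta_S=\prod_{s\in S}\Delta_{ss}$ distinct among sets of equal size.

Let $N$ be the matrix from Assumption 3.2(i), with minors $N_{SS'}$. Then
$$x^\top\wedge^k(\Delta^jN\Delta^j)\,y=\sum_{S,S'}x_Sy_{S'}N_{SS'}(\Delta_S\Delta_{S'})^j .$$
Among the pairs with $x_Sy_{S'}\ne0$, exactly one maximizes $\Delta_S\Delta_{S'}$, and its coefficient is nonzero. Thus $f(\Delta^jN\Delta^j)\neq0$ for large $j$, a contradiction. ∎

The lemma has three consequences.

First, the $M_o$ have no common invariant subspace other than $0$ and $\mathbb R^K$. By (3), the vectors $q(h)$ span an invariant subspace, so they span $\mathbb R^K$. Since $q$ is continuous and every $p_w>0$, the matrix $\mathbb E[qq^\top]$ is positive definite.

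Second, the vectors $q(h)\wedge q(h')$ span $\wedge^2\mathbb R^K$. For probability vectors, $\|x\wedge y\|\asymp\|x-y\|$. By (3), the oscillation of $q$ on $[w]$ is therefore of order $\|\wedge^2M_w\|/\|M_w\|^2=g_1(w)$.

Third, apply the lemma to the two numerator factors in (4) and submultiplicativity to the denominator. For any $u,v$, some $z\in\mathcal C$ has
$$g_k(uzv)\gtrsim g_k(u)g_k(v).\tag{5}$$
Deleting the last $|z|$ letters shows that $a_L=\max_{|w|=L}g_k(w)$ satisfies $a_{L+L'}\ge ca_La_{L'}$. By Fekete's lemma, $\rho_k$ exists and equals $\sup_L(ca_L)^{1/L}>0$. Consequently,
$$g_k(w)\lesssim\rho_k^{|w|}.\tag{6}$$
Positivity gives $\rho_1\le\gamma<1$.

### A.2 A scale of norms

Fix left singular vectors $x_1,\ldots,x_K$ of each $M_w$. For $\beta\in\mathbb R^K$, define
$$m_k(\beta,w)^2=\sum_i(\beta^\top x_i)^2\min\{1,\sigma_i(w)/\sigma_k(w)\}^2 .$$
Termwise comparison gives
$$\frac{\|M_w^\top\beta\|}{\|M_w\|}=m_1\le\cdots\le m_K=\|\beta\|,\qquad g_k\,m_{k+1}\le m_k\le\frac{\|M_w^\top\beta\|}{\sigma_k(w)}.\tag{7}$$
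By (3) and the positive definiteness of $\mathbb E[qq^\top]$,
$$\sup_{[w]}|q^\top\beta|\lesssim m_1(\beta,w),\qquad \mathbb E[(q^\top\beta)^21_{[w]}]\asymp p_w\,m_1(\beta,w)^2.\tag{8}$$

Let $\iota_\beta:\wedge^k\mathbb R^K\to\wedge^{k-1}\mathbb R^K$ be contraction with $\beta$. The squared Frobenius norm of $\iota_\beta\wedge^kM_w$ is
$$\sum_i(\beta^\top x_i)^2\sum_{S\ni i,\,|S|=k}\ \prod_{j\in S}\sigma_j^2 .$$
Keeping the largest term in each inner sum gives
$$m_k(\beta,w)\asymp\|\iota_\beta\wedge^kM_w\|\big/\|\wedge^kM_w\|.\tag{9}$$

Let $\Pi_{k,w}$ be the orthogonal projection onto the span of $x_{k+1},\ldots,x_K$. From the definition,
$$\|\beta-\Pi_{k,w}\beta\|\le m_k(\beta,w),\qquad m_k(\Pi_{k,w}\beta,w)=\frac{\|M_w^\top\Pi_{k,w}\beta\|}{\sigma_k(w)}\le g_k(w)\,m_{k+1}(\beta,w).\tag{10}$$

**Lemma A.2.** *For every letter $o$, $\|(\Pi_{k,wo}-\Pi_{k,w})\beta\|\lesssim g_k(w)\,m_{k+1}(\beta,w)$.*

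*Proof.* Write $\Pi=\Pi_{k,w}$ and $\Pi'=\Pi_{k,wo}$, so that $\Pi'-\Pi=\Pi'(I-\Pi)-(I-\Pi')\Pi$. By (7) and (10),
$$\|(I-\Pi')\Pi\beta\|\le\|M_o^\top M_w^\top\Pi\beta\|/\sigma_k(wo)\lesssim g_k(w)\,m_{k+1}(\beta,w).$$
Exchanging $w$ and $wo$, and using $M_o^{-1}$, gives $\|(I-\Pi)\Pi'\|\lesssim g_k(w)$. Transposing gives
$$\|\Pi'(I-\Pi)\beta\|\lesssim g_k(w)\|(I-\Pi)\beta\|\le g_k(w)\,m_{k+1}(\beta,w).\qquad∎$$

## Appendix B. The identification threshold

For a function $b$, write $b_w=b(wh_*)$ and $\mathcal E(w)=\mathbb E[(q^\top b)^21_{[w]}]$. Given constants $R_1,\ldots,R_K$, call $w$ *$k$-active* if $m_k(b_w,w)\ge R_k\rho^{|w|}$.

**Lemma B.1 (Descent).** *The constants can be chosen so that, for all $b\in\mathcal B_\rho$:*

*(a) If $w$ is $1$-active, then $\mathcal E(w)\ge p_w\rho^{2|w|}$.*

*(b) If $u$ is $(k+1)$-active and $g_k(u)g_k(v)\ge\rho^{|v|}$, then $uzv$ is $k$-active for some $z\in\mathcal C$.*

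*Proof.* (a) On $[w]$ we have $|q^\top(b-b_w)|\le\rho^{|w|}$. By (8), $\mathcal E(w)^{1/2}\ge p_w^{1/2}(cR_1-1)\rho^{|w|}$. Take $R_1=2/c$.

(b) Apply Lemma A.1 to the two triples used for (5), together with the triple $(k+1,\iota_{b_u}\wedge^{k+1}M_u,\wedge^{k+1}M_v)$. Let $w=uzv$ be the resulting word. Then (5), (9) and submultiplicativity give
$$g_k(w)\ge c\rho^{|v|},\qquad m_{k+1}(b_u,w)\ge c\,m_{k+1}(b_u,u)\ge cR_{k+1}\rho^{|u|}.$$
Since $\|b_w-b_u\|\le\rho^{|u|}$, (7) yields
$$m_k(b_w,w)\ge g_k(w)\,m_{k+1}(b_w,w)\ge c(cR_{k+1}-1)\rho^{|u|+|v|}.$$
Here $c$ does not depend on the $R_j$. Choose $R_{k+1}$ with $c(cR_{k+1}-1)\ge R_k$. ∎

**Proof of Theorem 3.3.** The claims about the limits were proved in Appendix A.1.

(a) Fix $\rho'\in(\rho,\rho_*)$. For every $k$ and every large length, some word $v$ of that length has $g_k(v)\ge(\rho')^{|v|}$. Also $g_k(u)\ge c^{|u|}$. So for each $u$, the inequality in Lemma B.1(b) holds for some $v$ with $|v|\le C(|u|+1)$.

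Let $t=\|b\|_\infty\in(0,1]$. A history attaining this maximum has a $K$-active prefix of length at most $C\log(2/t)$. Applying Lemma B.1(b) $K-1$ times gives a $1$-active word $w$ with $|w|\le C'\log(2/t)$. Since $p_w\ge c^{|w|}$, Lemma B.1(a) gives $\|q^\top b\|_{L_2}\ge(t/2)^{C''}$ for some $C''\ge1$. This is the stated inequality. Identification follows by applying it to a multiple of the difference of two effect functions with the same $\delta$.

(b) Choose $k$ with $\rho_k\le\rho$. By (6) and Lemma A.2, $\Pi_{k,h|L}$ converges, with uniform error $O(\rho^L)$, to an orthogonal projection $\Pi(h)$ of rank $K-k$. For $w=h|L$,
$$\|\Pi_{k,w}q(h)\|\lesssim\frac{\sigma_{k+1}(w)}{\sigma_1(w)}\to0,\qquad \|\Pi_{k,ow}M_o(I-\Pi_{k,w})\|\le\frac{\sigma_{k+1}(ow)}{\sigma_k(w)}\to0 .$$
The second bound holds because a unit vector in $\ker\Pi_{k,w}$ equals $M_wy$ with $\|y\|\le1/\sigma_k(w)$. Hence $\Pi(h)q(h)=0$ and $\ker\Pi(oh)=M_o\ker\Pi(h)$.

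The proper subspace $V=\bigcap_h\ker\Pi(h)$ thus satisfies $V\subseteq M_oV$ for every $o$. It is invariant, so $V=0$.

Put $b(h)=c\,\Pi(h)\mathbf e_s$, where $\mathbf e_s$ is a coordinate vector and $c$ is small enough that $b\in\mathcal B_\rho$. Then $q^\top b\equiv0$. The coordinate $b_s=c\|\Pi\mathbf e_s\|^2$ is continuous, nonnegative and not identically zero, so $\ell_s(b)>0$.

Finally, let $Y(0)=0$, and let $Y(1)\in\{-1,1\}$ have conditional mean either $0$ or $c'b_Z(H)$, for small $c'>0$. The two models give the same law of $(H,A,Y)$ and different values of $\tau_{0s}$. ∎

## Appendix C. The modulus of continuity for ordered states

Assume here that the states are ordered and $\rho<\rho_*$. The matrices $\wedge^kM_o$ are positive up to a common sign, so the two standard facts in Appendix A apply to them. The ratio of the top two singular values of $\wedge^kM_w$ is $g_k(w)$. With (4) and (9), we obtain
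$$g_k(uv)\asymp g_k(u)g_k(v),\qquad \rho_k<1,\qquad m_k(\beta,uv)\lesssim m_k(\beta,u).\tag{11}$$

### C.1 First-passage sums

Call a positive function $\varphi$ on words *almost multiplicative* if $\varphi(uv)\asymp\varphi(u)\varphi(v)$. Examples are $p_w$, $g_k(w)$, $\rho^{|w|}$, and products of their real powers. Fekete's lemma, applied in both directions, gives a finite number $\operatorname{pr}(\varphi)$ with
$$\sum_{|w|=L}\varphi(w)\asymp\exp\{L\operatorname{pr}(\varphi)\}.$$
Thus $\Phi$ exists and is finite. It is convex by Hölder's inequality, and hence continuous.

The next lemma is the classical change-of-measure argument for first passage.

**Lemma C.1.** *Let $\varphi,\xi$ be almost multiplicative, with $\xi=1$ at the empty word. Suppose $t>0$ and $\operatorname{pr}(\varphi)<0=\operatorname{pr}(\varphi\xi^t)$.*

*(a) For every prefix-free set of words $\mathcal U$, $\sum_{\mathcal U}\varphi\xi^t\lesssim1$.*

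*(b) For $x\ge1$, let $\mathcal V$ be the first-passage set at level $x$: the words with $\xi\ge x$ that have no proper prefix with this property. Then $\xi\asymp x$ on $\mathcal V$, and $\sum_{\mathcal V}\varphi\asymp x^{-t}$.*

*Proof.* Place probability proportional to $(\varphi\xi^t)(w)$ on $wh_*$, for $|w|=L$. Any weak limit point $\mu$ as $L\to\infty$ satisfies $\mu[u]\asymp(\varphi\xi^t)(u)$. This proves (a).

Next,
$$\mu\{h:\xi(h|L)<x\}\lesssim x^t\sum_{|w|=L}\varphi(w)\to0 .$$
So the cylinders of $\mathcal V$ have total $\mu$-mass one, and $\sum_{\mathcal V}\varphi\xi^t\asymp1$. One letter changes $\xi$ by a bounded factor, so $\xi\asymp x$ on $\mathcal V$. This proves (b). ∎

**Solving (2).** Given $\kappa_1,\ldots,\kappa_{k-1}>0$, consider the convex function
$$F_k(x)=\Phi(\kappa_1,\ldots,\kappa_{k-1},x,0,\ldots,0)+(x-2)\alpha .$$
Since every $g_j\le1$, we have $F_k(0)\le-2\alpha$. Keeping only the word that maximizes $g_k$ gives $F_k(x)\ge x\log(\rho_k/\rho)-C$ for $x\ge0$. So $F_k$ has exactly one positive root $\kappa_k$.

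The convex function $\Phi(-x\kappa)-(1-x)\alpha$ equals $-\alpha$ at $x=0$. At $x=1$ it is at least $\sum_k\kappa_k\log(1/\rho_k)>0$. It therefore has exactly one root $\theta\in(0,1)$.

For $1\le k\le K$, define
$$J_k(w)=p_w\,\rho^{2|w|}\prod_{j<k}g_j(w)^{\kappa_j}.$$
For $k<K$, Lemma C.1 applies with $\varphi=J_k$, $\xi(v)=g_k(v)\rho^{-|v|}$ and $t=\kappa_k$, because $\operatorname{pr}(\varphi\xi^x)=F_k(x)$. Let $\mathcal V_k(u)$ be the first-passage set at level $1/g_k(u)$. Then
$$\sum_{v\in\mathcal V_k(u)}J_k(uv)\asymp J_k(u)\,g_k(u)^{\kappa_k}=J_{k+1}(u).\tag{12}$$

By the last equation in (2), the lemma also applies with $t=\theta$ to
$$\varphi_0(w)=p_w\rho^{|w|},\qquad \xi_0=\varphi_0/J_K .$$

### C.2 Upper bound

**Lemma C.2.** *Every $b\in\mathcal B_\rho$ satisfies $\mathbb E\|b(H)\|\lesssim\|q^\top b\|_{L_2}^{2\zeta}$.*

*Proof.* We first show that every $k$-active $u$ has $\mathcal E(u)\gtrsim J_k(u)$. The case $k=1$ is Lemma B.1(a).

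Let $u$ be $(k+1)$-active. By Lemma B.1(b), each $v\in\mathcal V_k(u)$ yields a $k$-active word $uz_vv$. By induction, $\mathcal E(uz_vv)\gtrsim J_k(uz_vv)\asymp J_k(uv)$. The cylinders that share a connecting word are disjoint subsets of $[u]$. Hence (12) gives $|\mathcal C|\,\mathcal E(u)\gtrsim J_{k+1}(u)$, which completes the induction.

Let $\mathcal U$ contain the $K$-active words with no $K$-active proper prefix. A history with no $K$-active prefix has $b(h)=0$. For $u\in\mathcal U$ we have $\|b\|\lesssim\rho^{|u|}$ on $[u]$, because either $u$ is empty or its longest proper prefix is not $K$-active.

Since $\zeta=\theta(1-\zeta)$, Hölder's inequality and Lemma C.1(a) give
$$\mathbb E\|b\|\lesssim\sum_{\mathcal U}\varphi_0\le\Big(\sum_{\mathcal U}J_K\Big)^{\zeta}\Big(\sum_{\mathcal U}\varphi_0\xi_0^\theta\Big)^{1-\zeta}\lesssim\Big(\sum_{\mathcal U}\mathcal E\Big)^\zeta\le\|q^\top b\|_{L_2}^{2\zeta}.\qquad∎$$

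### C.3 Lower bound

Set $m_0=0$.

**Lemma C.3 (Matching construction).** *If $m_k(\beta,u)\le\rho^{|u|}$, there is $b:[u]\to\mathbb R^K$ such that:*

1. *the oscillation of $b$ on $[w]$ is $O(\rho^{|w|})$ for every $w=uv$;*
2. *$\sup_{[u]}\|b-\beta\|\lesssim m_{k-1}(\beta,u)$;*
3. *$\mathcal E(u)\lesssim J_k(u)$.*

*Proof.* For $k=1$, take $b=\beta$ and use (8). Suppose the claim holds for $k$. By rescaling, it also holds when its hypothesis is met up to a constant factor.

Let $m_{k+1}(\beta,u)\le\rho^{|u|}$. Call $w=uv$ *stopped* if $v\in\mathcal V_k(u)$. Call it *running* if no prefix of $v$, including $v$ itself, lies in $\mathcal V_k(u)$. In both cases $g_k(w)\lesssim\rho^{|v|}$. By (11),
$$g_k(w)\,m_{k+1}(\beta,w)\lesssim\rho^{|w|}.$$
Put $\beta_w=\Pi_{k,w}\beta$. For running or stopped $w$, Lemma A.2 and (10) give
$$\|\beta_{wo}-\beta_w\|\lesssim\rho^{|w|},\qquad m_k(\beta_w,w)\lesssim\rho^{|w|}.\tag{13}$$

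On each stopped cylinder $[w]$, define $b$ by the induction hypothesis applied to $(\beta_w,w)$. On a history that never stops, put $b(h)=\lim_L\beta_{h|L}$. This limit exists by (13), and $q(h)^\top b(h)=0$ by (7), (8) and (13). Property 3 now follows by summing over the stopped cylinders and using (12).

Let $w$ be running or stopped. Sum the increments in (13) along a history in $[w]$, and use property 2 on the stopped cylinder if one is reached. This gives $\sup_{[w]}\|b-\beta_w\|\lesssim\rho^{|w|}$, which proves property 1 for such $w$. Every other $w$ extends a stopped word and is covered by induction.

For property 2, both $\|\beta_w-\beta\|$ and $m_{k-1}(\beta_w,w)$ are at most $m_k(\beta,w)$. By (11), this is $O(m_k(\beta,u))$. ∎

**Lemma C.4.** *For each state $s$ and all large $n$, some $b\in\mathcal B_\rho$ has $\|q^\top b\|_{L_2}^2\lesssim1/n$ and $\ell_s(b)\gtrsim n^{-\zeta}$.*

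*Proof.* Let $\mathcal U$ be the first-passage set of $\xi_0$ at level $x=n^{1/(1+\theta)}$. Since $\rho^{-|w|}\le\xi_0(w)\le C^{|w|}$, its cylinders form a finite partition, and its shortest word grows with $n$.

For $u\in\mathcal U$, put
$$\beta_u=\pm\rho^{|u|}M_u^{-\top}\mathbf e_1\big/\|M_u^{-\top}\mathbf e_1\| .$$
The minors of $M_u$ of order $K-1$ are comparable in absolute value. By Cramer's rule, every entry of $M_u^{-1}$ has absolute value of order $1/\sigma_K(u)$. Choose the sign so that $(\beta_u)_s\gtrsim\rho^{|u|}$. By (7),
$$m_{K-1}(\beta_u,u)\lesssim g_{K-1}(u)\rho^{|u|}=o(\rho^{|u|}),$$
uniformly over $\mathcal U$ as $n\to\infty$.

Apply Lemma C.3 with $k=K$ on each $[u]$. For large $n$, the resulting function has $\|b\|\lesssim\rho^{|u|}$ and $b_s\gtrsim\rho^{|u|}$ on $[u]$. Its oscillation on $[w]$ is $O(\rho^{|w|})$ for every $w$. This follows from property 1 if $w$ extends a member of $\mathcal U$, and from the size bound otherwise.

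After multiplication by a constant, $b\in\mathcal B_\rho$. Since $q_s$ is bounded below, Lemma C.1(b) gives
$$\ell_s(b)\gtrsim\sum_{\mathcal U}\varphi_0\asymp x^{-\theta}=n^{-\zeta},\qquad \|q^\top b\|_{L_2}^2\lesssim\sum_{\mathcal U}\frac{\varphi_0}{\xi_0}\asymp x^{-1-\theta}=\frac1n.\qquad∎$$

## Appendix D. Proof of Theorem 4.1

Put $\epsilon=n^{-1/2}$ and
$$\omega(\epsilon)=\sup\{\mathbb E\|b\|:b\in\mathcal B_\rho,\ \|q^\top b\|_{L_2}\le\epsilon\}.$$
Theorem 3.3(a) gives $\omega(\epsilon)\le2\epsilon^\nu$. For ordered states, Lemma C.2 gives $\omega(\epsilon)\lesssim\epsilon^{2\zeta}$. For parts (a) and (b), it thus suffices to show that the error is $O_p\{\omega(C\epsilon)+\epsilon\}$.

**HMM fitting error.** Condition on a training sample with $\|\widehat\eta-\eta_0\|\le R\epsilon/\sqrt L$. This event has probability arbitrarily close to one for large $R$. Constants below may depend on $R$.

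Run the filter under $\eta_0$ and $\widehat\eta$ on the same $L$ days. At each step, the Hilbert distance between the two filters contracts by $\gamma<1$ and increases by at most $C\|\widehat\eta-\eta_0\|$. It therefore remains $O(\epsilon/\sqrt L)$. The true $L$-day filter is within $O(\rho_1^L)$ of $q$, so $\|\widehat q-q\|_\infty\lesssim\epsilon$.

The one-day predictive probabilities of the two models have ratio $1+O(\epsilon/\sqrt L)$. Hence their $L$-day laws have density ratio $\exp\{O(\epsilon\sqrt L)\}\asymp1$. Conditioning day by day bounds their $\chi^2$ divergence by $(1+C\epsilon^2/L)^L-1\lesssim\epsilon^2$. For every function $f$ of these days,
$$|\mathbb Ef-\widehat{\mathbb E}f|\lesssim\epsilon\|f\|_{L_2}.\tag{14}$$

**Value of the program.** Let $v_n$ be the minimum of (1). The set $\mathcal B_\rho^L$ is compact and convex, and the criterion is affine in $b$ and convex in $W$. The minimax theorem and Cauchy–Schwarz give
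$$v_n=\max\big\{\widehat\ell_s(b):b\in\mathcal B_\rho^L,\ \widehat{\mathbb E}(\widehat q^{\,\top}b)^2\le\epsilon^2\big\}.$$
Every feasible $b$ has $\|q^\top b\|_{L_2}\le C\epsilon$ and $\widehat\ell_s(b)\lesssim\mathbb E\|b\|$. So $v_n\lesssim\omega(C\epsilon)$. Both terms of (1) are nonnegative, so $\epsilon\|\widehat W\|_{L_2}\lesssim v_n$.

**Bias and variance.** By randomization, $\widehat\tau_s$ has mean $\mathbb E[\widehat Wq^\top\tau]$. Its standard deviation is $O(\epsilon\|\widehat W\|_{L_2})=O(v_n)$.

Let $\bar\tau(h)=\tau((h|L)h_*)$. Then $\bar\tau\in\Gamma\mathcal B^L_\rho$ and $\|\bar\tau-\tau\|_\infty\le\Gamma\rho^L\le\Gamma\epsilon$. Therefore
$$\mathbb E[\widehat Wq^\top\tau]=\widehat{\mathbb E}[\widehat W\widehat q^{\,\top}\bar\tau]+O(v_n)=\widehat\ell_s(\bar\tau)+O(v_n)=\tau_{0s}+O(v_n+\epsilon).$$
The first and third equalities use (14) and the uniform approximations of $q$ and $\tau$. The second uses (1) and the symmetry of $\mathcal B_\rho^L$. All constants are uniform over $\mathcal P$. This proves (a) and (b).

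**Lower bound.** Take $b$ from Lemma C.4. Let $Y(0)=0$, and let $Y(1)\in\{-1,1\}$ have conditional mean either $0$ or $cb_Z(H)$. For small fixed $c$, both laws lie in $\mathcal P$.

Given $H$ and $A=1$, the outcome is a sign with mean $0$ or $cq^\top b$. The $\chi^2$ divergence for one observed unit is therefore $ec^2\|q^\top b\|_{L_2}^2$, which is at most $1/(4n)$ for small $c$. For $n$ units, the total variation distance is at most $\frac12\{\exp(1/4)-1\}^{1/2}<\frac12$.

The two targets differ by $c\,\ell_s(b)\gtrsim n^{-\zeta}$. Under at least one of the laws, any estimator errs by at least half this difference with probability at least $1/4$. This proves (c). ∎

## Appendix E. Bias of conditional unmixing

**Proof of Proposition 3.4.** We can write $\tau_s^{(L)}=\mathbb E[W_s\delta]$. On $[w]$, for $|w|=L$, the weight is $W_s=q^\top\beta_{s,w}$ with
$$\beta_{s,w}=\pi_s^{-1}\,\mathbb E[q_s\mid X=w]\,Q_0(w)^{-1}\mathbf e_s .$$
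Put $d_{s,w}=m_1(\beta_{s,w},w)$. By (8),
$$d_{s,w}^2\asymp\mathbb E[W_s^2\mid X=w]\asymp\{Q_0(w)^{-1}\}_{ss}.$$
Also by (8), $Q_0(w)\asymp M_wM_w^\top/\sigma_1(w)^2$ as quadratic forms. Thus $\sum_sd_{s,w}\asymp\sigma_1(w)/\sigma_K(w)$.

Since $|W_s|\lesssim d_{s,w}$ on $[w]$, the conditional $L_1$ and $L_2$ norms of $W_s$ are comparable. With (6), this gives
$$\sum_s\mathbb E|W_s|\asymp\mathbb E\frac{\sigma_1(X)}{\sigma_K(X)}\gtrsim(\rho_1\cdots\rho_{K-1})^{-L}\to\infty .$$

The method is linear in $\tau$ and is exact when $\tau$ depends only on $X$. Every $\tau\in\mathcal B_\rho$ is within $\rho^L$ of such a function. Its bias is therefore at most $\rho^L(\mathbb E|W_s|+1)$.

Conversely, (3) bounds the oscillation of $W_s$ on $[wv]$ by $C\rho_1^{|v|}d_{s,w}$. For a large fixed $j$, the function $f(h)=\operatorname{sign}W_s((h|(L+j))h_*)$ therefore has $\mathbb E[W_sf]\ge\frac12\mathbb E|W_s|$.

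With $c=\rho^j/(2\sqrt K)$, the effect function $\tau=c\rho^Lf\mathbf 1$ lies in $\mathcal B_\rho$ and has $\delta=c\rho^Lf$. Its bias is at least $c\rho^L(\frac12\mathbb E|W_s|-1)$. Maximizing over $s$ completes the proof. ∎

## Appendix F. Calculations for the examples

**Proof of Proposition 5.1.** In chronological order, the posterior log odds satisfy $y_0=0$ and $y_{t+1}=f(y_t)\pm\mu$. Here $\mu=\log\{a/(1-a)\}$, and
$$f(y)=\log\frac{(1-r)\exp(y)+r}{r\exp(y)+1-r},\qquad f'(y)=\frac{1-2r}{r^2+(1-r)^2+2r(1-r)\cosh y}.$$
Differentiating the action of $M_w$ on log odds gives
$$\prod_{t<L}f'(y_t)\asymp\det M_w/\|M_w\|^2=g_1(w).$$

The function $f$ is odd, bounded and increasing, and it is concave on $[0,\infty)$. Also $|y_{t+1}|\ge\mu-f(|y_t|)$. By Jensen's inequality, the average $\bar y$ of the $|y_t|$ satisfies $\bar y+f(\bar y)\ge\mu-O(1/L)$. Hence $\bar y\ge y_*-O(1/L)$, where $y_*+f(y_*)=\mu$.

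The function $-\log f'$ is even and convex, so a second use of Jensen's inequality gives $\rho_1\le f'(y_*)$. Along alternating words, $|y_t|\to y_*$ because $f$ is a contraction. These words therefore attain $\rho_1$.

Label the actions $1,2$, and let $\Sigma$ swap the states. Then $M_1M_2=(M_1\Sigma)^2$. The matrix $M_1\Sigma$ has trace $r$ and determinant $-a(1-a)(1-2r)$, so its eigenvalues are $(r\pm D)/2$. The ratio of their moduli is the stated threshold. ∎

**Proof of Proposition 5.2.** We first compare $\zeta$ with a product. Suppose $g_k(w)\lesssim\exp(-\chi_k|w|)$ for all $k$, with $0\le\chi_k<\alpha$. For $x\ge0$, we then have $\Phi(x)\le-\sum_kx_k\chi_k$ and $\Phi(-x)\ge\sum_kx_k\chi_k$.

Put $T_k=2\alpha+\sum_{j\le k}\kappa_j\chi_j$. The $k$th equation in (2) gives $\kappa_k\alpha\ge T_k$, so
$$T_{k-1}=T_k-\kappa_k\chi_k\le T_k(1-\chi_k/\alpha).$$
The last equation gives $(1+\theta)\alpha\ge\theta T_{K-1}$. Since $T_0=2\alpha$,
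$$\zeta\le\frac{\alpha}{T_{K-1}}\le\frac12\prod_k\Big(1-\frac{\chi_k}{\alpha}\Big).\tag{15}$$
If instead $g_k(w)\gtrsim\exp(-\chi_k|w|)$ for all $k$, every one of these inequalities reverses.

Now suppose $B_{so}/B_{s'o}\le\exp(\varepsilon)$ for all $s,s',o$. By sign-regularity, no cancellation occurs in products of the matrices $\wedge^kM_o$. For $|w|=L$, the entries of $\wedge^kM_w$ are therefore within a factor $\exp(k\varepsilon L)$ of those of
$$\Big(\prod_jB_{1o_j}\Big)^k(\wedge^kP^\top)^L.$$
Perron's theorem, applied to $\pm\wedge^kP$, gives $\|(\wedge^kP)^L\|\asymp|\lambda_1\cdots\lambda_k|^L$ and $|\lambda_{k+1}|<|\lambda_k|$.

By (4), $g_k(w)$ is within a factor $C\exp(4K\varepsilon L)$ of $|\lambda_{k+1}/\lambda_k|^L$. This proves the limit for $\rho_k$. Applying (15) and its reverse with $\chi_k=\log|\lambda_k/\lambda_{k+1}|\mp4K\varepsilon$ proves the limit for $\zeta$. ∎
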